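# When Does Token-Level Editing Collapse? Worst-Case Bounds for an Exact Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level editing (ToEdit) produces semi-synthetic text by resampling only those tokens to which a model assigns probability at least $p$. It was proposed as a protection against model collapse, supported by an error bound for a linear regression analogue. We ask what can be guaranteed for the editing rule itself. We consider $p\ge 3/4$, documents of length $L$, and an exact learner refitted on infinite data after every round. In this setting, fully synthetic data cause no error at all. We first prove that the excess test loss per token after $n$ generations of editing is at most $\min\{n\log(1/p),\,(p^{-2L}-1)/L\}$. For every $\gamma>0$ and all large $n$, we then construct a source on four tokens with loss at least $(1-\gamma)n\log(1/p)$, using documents of length only $O_{p,\gamma}(\log n)$. A bound independent of $n$ therefore exists, but for fixed $p$ and large $L$ the best one is $\exp(\Theta((1-p)L))$. The worst-case loss passes from vanishing to diverging at $1-p=\Theta(\log L/L)$. Our sources are artificial and contain deterministic or nearly deterministic tokens. We show that some such tokens are necessary.

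## 1. Introduction

Language models are increasingly trained on text that earlier models have written or revised. When this loop is repeated, errors can build up and the models can lose the human distribution. This is known as model collapse (Shumailov et al., 2024).

Two kinds of remedy are relevant here. The first keeps human data in the training set alongside the generated data (Bertrand et al., 2023; Gerstgrasser et al., 2024). The second changes how the data are generated. ToEdit (Zhu et al., 2025) is of the second kind: it starts from human text and resamples only the tokens that the model predicts with high confidence. Its authors state a test error bound that does not grow with the number of generations. That bound concerns linear regression, with masks standing in for the choice of tokens. Two questions about the algorithm remain. **(Q1)** Does the confidence rule itself keep the test error bounded over generations? **(Q2)** If so, how small can the bound be made?

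We study both questions without sampling, approximation or optimization error, so that any loss is caused by the edits. The answer to Q1 is yes when the document length is fixed. The answer to Q2 is that the bound must be exponential in that length. An edit changes the context of all later tokens, and this can make the model confident again at a context where editing had stopped. We arrange for this to happen in every generation, for exponentially many generations.

**Contributions.** For the exact learner and any threshold $p\in[3/4,1)$, we prove the following.

- The excess loss per token is at most $\min\{n\log(1/p),(p^{-2L}-1)/L\}$ for every source and every finite vocabulary (Theorem 1).
- The linear term is attained, including its constant, for large $n$ and $L\ge C\log\big(n/(1-p)\big)/(1-p)$. The source depends on $n$ (Theorem 2). With a smaller constant, the loss can be spread over almost all tokens (Theorem 3).
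- For large $L$, the best bound uniform in $n$ is $\exp(\Theta((1-p)L))$ (Corollary 4). If document lengths vary, the loss can diverge for a single source (Corollary 5).

## 2. Background

In Gaussian linear regression with $T$ samples, dimension $d$ and noise variance $\sigma^2$, Dohmatob et al. (2024) show that replacing all labels in each generation gives

$$E_{\rm test}=n\cdot\frac{\sigma^2d}{T-d-1}.$$

Gerstgrasser et al. (2024) show that the factor $n$ becomes a constant when data accumulate. Zhu et al. (2025, Theorem 2) state the factor $2$ for data editing. Their derivation takes the masks of different generations to be disjoint, which their token-level algorithm does not enforce. We do not use or re-examine that bound.

All these errors vanish as $T\to\infty$. The error studied here is present with infinite data. We know of no earlier upper or lower bound for it. Appendix B gives further comparisons.

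## 3. Collapse under an Exact Learner

### 3.1 Setup

**Notation and Preliminaries.** A *source* is a distribution $P_0$ on $V^L$, where $V$ is a finite vocabulary. Logarithms are natural, and $[x]$ is the point mass at $x$. Throughout,

$$p\in[3/4,1),\qquad \kappa=1-p,\qquad \lambda=\log(1/p),\qquad\text{so that }\ \kappa\le\lambda\le \tfrac43\kappa .$$

**Iterative Editing Process.** Given a distribution $P$ and a document $x\sim P$, define $x'$ independently at each position by

$$x_i'=x_i\ \text{ if }P(x_i\mid x_{<i})<p,\qquad x_i'\sim P(\cdot\mid x_{<i})\ \text{ otherwise.}$$

This is Algorithm 1 of Zhu et al. As in their single forward pass, contexts come from the unedited document. Write $\mathcal TP$ for the law of $x'$. As in their theoretical analysis, each generation is edited by the model fitted to it. Our learner is exact, so

$$P_{t+1}=\mathcal TP_t .$$

Let $X^t\sim P_t$ be the successive versions of one document. The definition shows that $\mathcal T$ commutes with taking the marginal of a prefix, and that $\mathcal T(P\otimes Q)=\mathcal TP\otimes\mathcal TQ$. Given an old prefix $v$, the edited prefix and the edited remainder are independent, and the latter has law $\mathcal T[P_t(\cdot\mid v)]$. Hence the law of the remainder after a prefix $v'$ of length $i$ is

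$$P_{t+1}(\cdot\mid v')=\sum_v\Pr\big(X^t_{\le i}=v\mid X^{t+1}_{\le i}=v'\big)\,\mathcal T[P_t(\cdot\mid v)].\tag{1}$$

**Test Error.** We measure the excess cross-entropy per token on human text:

$$E_n=\frac1L\,\mathrm{KL}(P_0\,\|\,P_n).$$

Sampling whole documents from the exact learner would give $P_n=P_0$ and $E_n=0$.

### 3.2 Test Error under Token Editing

Proofs are in Appendix A.

**Finding I: For a fixed length, the error is bounded over all generations.**

**Theorem 1.** *For every source on $V^L$ and every $n$,*

$$E_n\le\min\Big\{n\log(1/p),\ \frac{p^{-2L}-1}{L}\Big\}.$$

**Finding II: The error can grow at the largest possible rate for exponentially many generations.**

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $C=C(\gamma)$ with the following property. Let $p\in[3/4,1)$, and suppose that*

$$n\ge C\log(1/\kappa),\qquad L\ge C\kappa^{-1}\log(n/\kappa).\tag{2}$$

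*Then some source on $V^L$ with $|V|=4$ satisfies*

$$E_t\ge(1-\gamma)\,n\log(1/p)\qquad\text{for all }t\ge n.$$

With four tokens, the top-8 sampler of Zhu et al. coincides with exact sampling, so our lower bounds also apply to it.

A large log loss could come from a few tokens of extremely small probability. The next result shows that it can also affect nearly the whole text.

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $C,c>0$, depending only on $\gamma$, such that under (2) some source on $V^L$ with $|V|=4$ has the following property. For every $t\ge n$ and $x\sim P_0$, the expected fraction of positions $i$ with*

$$P_0(x_i\mid x_{<i})=\tfrac12\qquad\text{and}\qquad P_t(x_i\mid x_{<i})\le e^{-c\kappa n}$$

*is at least $1-\gamma$.*

**Finding III: A safe threshold must depend on the document length.** Let $E^*(p,L)$ be the supremum of $E_n$ over all $n$, all finite vocabularies and all sources of length $L$.

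**Corollary 4.** *There are absolute constants $c,C>0$ such that, whenever $\kappa L\ge C\log(1/\kappa)$,*

$$e^{c\kappa L}\le E^*(p,L)\le e^{3\kappa L}.$$

*Moreover, for $L\ge3$, we have $E^*\le L^{-1/9}$ if $\kappa\le\frac{\log L}{3L}$, and $E^*\ge L$ if $\kappa\ge \frac{C\log L}{L}$.*

**Corollary 5.** *Fix $p\in[3/4,1)$ and $\gamma\in(0,1)$. There is one source of variable-length documents on four tokens, whose length has an exponential tail, with $\mathrm{KL}(P_0\|P_n)=\Omega(n^{1-\gamma})$.*

## 4. Why Does Editing Fail to Stop?

At an isolated context, editing changes a confident probability $r$ to $r^2$, so it eventually stops. By (1), however, edits also move documents between contexts. We send two populations to the same context. Neither would be changed there on its own, but their average lies just above the confidence threshold. While they keep arriving, editing continues and the earlier occupants are removed at an exponential rate.

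The arrivals are driven by rare tokens whose probabilities roughly double in each generation. A longer run needs rarer tokens, and typical human documents must pass through those tokens. One block of our construction removes enough of these documents for the next block to run a constant factor longer.

### 4.1 Construction

**Bits.** We specify distributions on bit strings, with each position declared *soft* or *frozen*. A bit $1$ is written as a uniform token from $\{\mathtt a,\mathtt b\}$. A bit $0$ is written as $\mathtt c$ at a soft position, and as a uniform token from $\{\mathtt c,\mathtt d\}$ at a frozen position. These choices are independent.

Only $\mathtt c$ at a soft position can have conditional probability above $1/2$. Editing therefore preserves the encoding, and acts on the bits as follows. Call $h=P(x_i=1\mid x_{<i})$ the *hazard*.

> A soft $0$ with hazard $h\le\kappa$ becomes $1$ with probability $h$. No other bit changes.

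In particular, bits only increase. The encoding preserves KL divergence, and (1) holds for bits.

**Parameters.** Fix $\delta\le1/10$ with $1/\delta$ an integer. Put

$$q=1-(1-\delta)\kappa,\qquad \eta=\delta/8,\qquad g=\lceil\log_{3/2}(1+1/\eta)\rceil,\qquad \Lambda=8g+3.$$

Then $q^2<p<q$, because $1-q^2=(1-\delta)(1+q)\kappa>\kappa$.

**One block.** A block has a *lifetime* $N$ with $2^{-N}\le\kappa/2$, and a body length $m\ge1$. It consists of a *head* $(U,W,G)$ followed by a *body* of $m$ soft bits. Let $\epsilon=4^{-N}$. The law $Q_0$ of the block is defined as follows.

1. The *clocks* $U,W\in\{0,1\}^g$ consist of independent soft Bernoulli$(\epsilon)$ bits.
2. The *gate* $G$ is one frozen bit. If $U=\mathbf1\ne W$, then $G=1$. If $W=\mathbf1\ne U$, then $G=1$ with probability $q$. In all other cases $G=0$.
3. If $G=0$, the body is all ones. If $G=1$, the body bits are independent. For *type A* ($U=\mathbf 1\neq W$), their hazards are $1-q^2$ at odd positions and $0$ at even positions. For *type B* ($W=\mathbf 1\neq U$), the two parities are exchanged.

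All three body laws are fixed by $\mathcal T$. Write $Q_t=\mathcal T^tQ_0$. The block's *target* is the string $\mathbf10^m$, consisting of the all-ones head and the all-zeros body.

**A chain of blocks.** Put

$$C_1=\log(8\Lambda^2\,16^g/\delta),\qquad \bar m=\lceil4C_1/(\delta\lambda)\rceil,\qquad \nu=2\delta^{-1}\log(1/\kappa).$$

Given $n\ge\nu/\delta^2$, let $K\ge2$ be the largest integer with $n\delta^K\ge\nu$. Set $N_k=\lceil n\delta^{K-k}\rceil$ for $0\le k\le K$. Then $N_K=n$ and $2^{-N_k}\le\kappa/2$.

For $1\le k\le K$, block $k$ has lifetime $N_k$, body length $m_k$, law $Q^k_t$ and target $z^k$. We take $m_k=\bar m$ for $k<K$ and $m_K=M$. The blocks are followed by a *tail* of $m'$ frozen bits. For $\rho\in[0,1)$, define the *decoy law* and the *target document* by

$$D_t=Q^1_t\otimes\cdots\otimes Q^K_t\otimes\mathrm{Ber}(\rho)^{\otimes m'},\qquad z=z^1\cdots z^K1^{m'}.$$

The parameters $M,m',\rho$ are chosen in Appendix A.4.

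**The source.** A document begins with a *key* of $J$ independent soft Bernoulli$(\beta)$ bits, where $\beta=1-q$. If the key has at least $\frac34\beta J$ ones, it is followed by $z$. Otherwise it is followed by a draw from $D_0$.

For large $J$, almost all human documents continue with $z$. After one edit, however, a key with about $\beta J$ ones almost certainly came from a decoy.

### 4.2 Theoretical Analysis

The first lemma describes a block that is repeatedly diluted with decoys. The number $\Gamma_t$ measures how much the target documents still disturb it.

**Lemma 6.** *Consider one block with target $z=\mathbf10^m$. Let $R_1=(1-\omega)Q_1+\omega[z]$ with $\omega\in(0,1]$, and let*

$$R_{t+1}=\theta_t\,\mathcal TR_t+(1-\theta_t)Q_{t+1},\qquad\theta_t\in(0,1].$$

*Let $\sigma_t$ be the probability that editing under $R_t$ leaves $z$ unchanged. Put $\tau=\eta\epsilon^{2g}q^m/\Lambda$. There are numbers $\Gamma_t\ge0$, with $\Gamma_1\le\omega$, such that for $1\le t\le N$:*

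1. *$\Gamma_{t+1}\le\Lambda\theta_t\Gamma_t$;*
2. *if $\Gamma_t\le\tau$, then $R_{t+1}(z)\ge R_t(z)$ and $\sigma_{t+1}\le e^{-(1-3\delta)\lambda m}$.*

The second lemma passes this effect along the chain.

**Lemma 7.** *Suppose that $1\le M\le n/\kappa$ and $0<\omega\le\omega_0:=\exp(-C_1N_1-\lambda\bar m)$. Let $\Pi_1=(1-\omega)D_1+\omega[z]$ and $\Pi_{t+1}=\mathcal T\Pi_t$. Under $\Pi_t$, the law of the tail after the prefix $z^1\cdots z^K$ is*

$$\omega_t[1^{m'}]+(1-\omega_t)\,\mathrm{Ber}(\rho)^{\otimes m'},$$

*where $\omega_t\le e^{-(1-5\delta)\lambda Mn}$ for all $t\ge n$.*

The key and the first $K-1$ blocks need only $O_\delta(\kappa^{-1}\log(n/\kappa))$ positions. The last body can therefore occupy nearly the whole document, and each of its positions contributes nearly $\lambda n$ to the loss.

## 5. Conclusion

For an exact learner and $p\ge3/4$, token-level editing has a finite error bound at each document length. For fixed $p$, that bound cannot be made subexponential in the length, and the error can grow at essentially $\log(1/p)$ per token and generation on the way there. A guarantee for arbitrarily long documents needs an additional restriction. Appendix C gives two that suffice. The optimal constant in the exponent remains open.

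## A. Proof

### A.1 Proof of Theorem 1

Fix $x$ in the support of $P_0$. Put $s_i(t)=-\log P_t(x_i\mid x_{<i})$ if this probability is at least $p$, and $s_i(t)=0$ otherwise. Editing under $P_t$ leaves $x$ unchanged with probability $\exp(-\sum_i s_i(t))$. Thus $x$ stays in the support, and

$$\mathrm{KL}(P_0\|P_n)\le\sum_{i=1}^Lb_i,\qquad b_i:=\mathbb E_{x\sim P_0}\sum_{t<n}s_i(t).\tag{3}$$

Since $s_i(t)\le\lambda$, the first bound follows.

For the second bound, fix $i$. The coefficient of $v=v'=x_{<i}$ in (1) is

$$\theta_t=\frac{P_t(x_{<i})\exp(-\sum_{j<i}s_j(t))}{P_{t+1}(x_{<i})}\in(0,1].$$

Telescoping, and using that KL divergence is nonnegative, gives

$$\mathbb E\sum_{t<n}\log\frac1{\theta_t}=\sum_{j<i}b_j+\mathbb E\log\frac{P_n(x_{<i})}{P_0(x_{<i})}\le\sum_{j<i}b_j.\tag{4}$$

Let $r_t=P_t(x_i\mid x_{<i})$ and $\Phi_t=\min\{1-r_t,1-p^2\}$. Let $\tilde r_t$ be the probability that the edited token equals $x_i$, given the old prefix $x_{<i}$. We claim that

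$$\min\{1-\tilde r_t,1-p^2\}\ge\Phi_t+p^2s_i(t).\tag{5}$$

At most one token has probability at least $p$, so there are three cases.

- If $r_t\ge p$, then $\tilde r_t=r_t^2$. The left side exceeds $\Phi_t$ by $r_t(1-r_t)\ge r_t^2\log(1/r_t)\ge p^2s_i(t)$.
- If another token has probability at least $p$, then $s_i(t)=0$ and $1-\tilde r_t\ge p^2\ge1-p^2$.
- Otherwise $s_i(t)=0$ and $\tilde r_t=r_t$.

By (1), $1-r_{t+1}\ge\theta_t(1-\tilde r_t)$. Using (5) and $1-\theta\le\log(1/\theta)$, we obtain

$$\Phi_{t+1}\ge\theta_t\min\{1-\tilde r_t,1-p^2\}\ge\Phi_t+p^2s_i(t)-(1-p^2)\log(1/\theta_t).$$

Sum over $t<n$, use $0\le\Phi_t\le1-p^2$, take expectations and apply (4). This gives

$$b_i\le(p^{-2}-1)\Big(1+\sum_{j<i}b_j\Big).$$

By induction, $1+\sum_{i\le L}b_i\le p^{-2L}$. Now apply (3). ∎

### A.2 Proof of Lemma 6

**Step 1: The form of the update.** The *profile* of a block law $R$ is the sequence $u_j=R(\mathbf10^j)$, $0\le j\le m$, of prefix probabilities along the target. Call a nonnegative sequence *mild* if $p^2u_{j-1}\le u_j\le u_{j-1}$ for all $j\geq1$. Mild sequences are closed under nonnegative linear combinations.

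The probabilities that bodies of types A and B start with $j$ zeros are

$$A_j=q^{2\lceil j/2\rceil},\qquad B_j=q^{2\lfloor j/2\rfloor}.$$

Both sequences are mild, and

$$f_j:=A_j+qB_j=(1+q)q^j.$$

Call $R$ *admissible* if its profile is mild and the following holds for every head other than $\mathbf1$ that has positive probability: the head has $G=0$, or has $G=1$ and is of type A or B, and the body after it has the corresponding law from §4.1. Both $Q_0$ and $[z]$ are admissible, and so are mixtures of admissible laws.

Let $R$ be admissible. The gate is frozen and bits only increase. Hence a head with $G=0$ can only come from a head with $G=0$, a head of type A only from type A, and a head of type B only from type B. The three body laws are fixed by $\mathcal T$, so by (1) they are preserved.

Let $i_A$ and $i_B$ be the probabilities that the old head has $G=1$ and type A or B, respectively, and the new head is $\mathbf1$. Then

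$$(\mathcal TR)(\mathbf10^j)=u_jS_j+i_AA_j+i_BB_j.\tag{6}$$

Here $S_j$ is the product of those ratios $u_l/u_{l-1}$, $1\le l\le j$, that are at least $p$. If $u=0$, take $S=1$. The sequence $u_jS_j$ is mild, since only ratios at least $p$ are squared. Thus $\mathcal TR$ is admissible. It follows that every $Q_t$ and $R_t$ is admissible.

**Step 2: The undisturbed block.** Under $Q_t$, for $t\le N+1$, the clock bits evolve independently and have probability $\epsilon_t$ of being $1$. Here $\epsilon_0=\epsilon$ and $\epsilon_{t+1}=\epsilon_t(2-\epsilon_t)$. This follows by induction, since $\epsilon_t\le2^t\epsilon\le\kappa/2$ for $t\le N$.

A head passes from type A to $\mathbf1$ in round $t$ exactly when $U$ was initially $\mathbf1$ and $W$ first becomes $\mathbf1$ at time $t+1$. Type B is symmetric, apart from the gate probability $q$. So under $Q_t$, for $t\le N$,

$$i_A=\iota_t:=\epsilon^g(\epsilon_{t+1}^g-\epsilon_t^g),\qquad i_B=q\iota_t.$$

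Put $F_t=\sum_{s<t}\iota_s$. The profile of $Q_0$ is zero, so (6) gives

$$Q_t(\mathbf10^j)\le F_tf_j\qquad(t\le N+1).\tag{7}$$

For $t\le N$, the choice of $g$ gives $\iota_t\ge((3/2)^g-1)\epsilon^g\epsilon_t^g\ge\epsilon^g\epsilon_t^g/\eta$. Since $F_t\le\epsilon^g\epsilon_t^g$, we have

$$F_t\le\eta\iota_t,\qquad\iota_t\ge\epsilon^{2g}.\tag{8}$$

**Step 3: Control of the disturbance.** Let $u(t)$ be the profile of $R_t$. Let $\Delta_t$ be the total variation distance between the head laws of $R_t$ and $Q_t$. Define

$$\Gamma_t=\max\Big\{\Delta_t,\ \max_j\big(u_j(t)-F_tf_j\big)\Big\}.$$

By (7), $\Gamma_1\le\omega$.

Fix $t\le N$. A clock zero with hazard $h$ flips with probability $\pi(h)=h\,\mathbb 1\{h\le\kappa\}$. Because $\epsilon_t\le\kappa/2$,

$$|\pi(h)-\epsilon_t|\le|h-\epsilon_t|\qquad\text{for all }h\in[0,1].$$

Let $h_l$ be the hazard of clock bit $l$ under $R_t$. Write $R_{\le l}$ and $Q_{\le l}$ for the prefix marginals of $R_t$ and $Q_t$. Since $Q_{\le l}=Q_{<l}\otimes\mathrm{Ber}(\epsilon_t)$, the triangle inequality gives

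$$\mathbb E_{R_t}|h_l-\epsilon_t|=\mathrm{TV}\big(R_{\le l},\,R_{<l}\otimes\mathrm{Ber}(\epsilon_t)\big)\le2\Delta_t.$$

Consider the joint law of the old and new head under $R_t$. Replacing all $2g$ flip probabilities by $\epsilon_t$ changes this law by at most $4g\Delta_t$ in total variation. Replacing the old head law by that of $Q_t$ then changes it by at most $\Delta_t$. The result is the joint law under $Q_t$.

So the head laws of $\mathcal TR_t$ and $Q_{t+1}$ are at distance at most $(4g+1)\Delta_t$, and the inflows under $R_t$ satisfy

$$|i_A-\iota_t|\le(4g+1)\Delta_t,\qquad|i_B-q\iota_t|\le(4g+1)\Delta_t.\tag{9}$$

Substituting in (6), and using $S_j,A_j,B_j\le1$, gives

$$(\mathcal TR_t)(\mathbf10^j)\le F_tf_j+\Gamma_t+\iota_tf_j+(8g+2)\Gamma_t=F_{t+1}f_j+\Lambda\Gamma_t.$$

Mixing with $Q_{t+1}$ and using (7) proves part 1.

**Step 4: Every body token of the target is resampled.** Suppose that $\Gamma_t\le\tau$. By (8), $\Lambda\Gamma_t\le\eta\iota_tq^m$. By (9), $i_A\ge(1-\eta)\iota_t$ and $i_B\ge(1-\eta)q\iota_t$. Applying (6) to both $R_t$ and $Q_t$, we get

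$$u(t+1)=(1-\eta)\iota_tf+r,\qquad r\text{ mild}.\tag{10}$$

Part 1, (8) and $q^m\le f_j$ also give

$$u_j(t+1)\le F_{t+1}f_j+\Lambda\Gamma_t\le(1+2\eta)\iota_tf_j.$$

Hence $r_j\le3\eta\,u_j(t+1)$ for every $j$.

The hazard $1-u_j(t+1)/u_{j-1}(t+1)$ is a weighted average of the hazards of $f$ and $r$. That of $f$ is $(1-\delta)\kappa$. That of $r$ lies in $[0,2\kappa]$ and has weight at most $3\eta$. The average differs from $(1-\delta)\kappa$ by at most $6\eta\kappa\le\delta\kappa$, so it lies in $[(1-2\delta)\kappa,\kappa]$.

All $m$ body zeros of $z$ are therefore resampled under $R_{t+1}$, and

$$\sigma_{t+1}\le(p+2\delta\kappa)^m\le\exp\big(-\lambda m+2\delta\kappa m/p\big)\le e^{-(1-3\delta)\lambda m}.$$

Finally, (8) and (10) give

$$u_m(t)\le F_tf_m+\Gamma_t\le2\eta\iota_tf_m\le u_m(t+1).$$

This proves part 2. ∎

### A.3 Proof of Lemma 7

Write $z^{\le k}=z^1\cdots z^k$. The target keeps positive probability at all times, so we may condition on its prefixes.

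**Step 1: Arrivals carry the decoy law.** Let $v\ne z^{\le k}$ be a prefix of $k$ whole blocks that has positive probability and is coordinatewise at most $z^{\le k}$. We claim that under $\Pi_t$, the remainder after $v$ has the same law as the part of $D_t$ after block $k$.

This holds at $t=1$, because only decoys have the prefix $v$. Since bits only increase, every predecessor of $v$ is another prefix of the same kind. The claim follows by induction from (1).

Let $\theta^k_t$ be the probability that the first $k$ blocks were $z^{\le k}$ at time $t$, given that they are $z^{\le k}$ at time $t+1$. Put $\theta^0_t=1$. Let $R^k_t$ be the law of block $k$ after the prefix $z^{\le k-1}$. By (1) and the claim,

$$R^k_{t+1}=\theta^{k-1}_t\,\mathcal TR^k_t+(1-\theta^{k-1}_t)Q^k_{t+1}.$$

Also $R^k_1$ is a mixture of $Q^k_1$ and $[z^k]$. Lemma 6 therefore applies to each block. Denote its quantities by $\Gamma^k_t,\sigma^k_t,\tau_k$. We have $\Gamma^1_1\le\omega$, and $\Gamma^k_1\le1$ for every $k$.

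By the definition of conditional probability,

$$\theta^k_t=\theta^{k-1}_t\,\frac{R^k_t(z^k)\,\sigma^k_t}{R^k_{t+1}(z^k)}.\tag{11}$$

The tail is frozen, so the same argument shows that its law has the stated form, with $\omega_{t+1}=\theta^K_t\omega_t$.

**Step 2: Each block prepares the next.** We prove by induction on $k$ that

$$\Gamma^k_t\le\tau_k\qquad\text{for }N_{k-1}\le t\le N_k.\tag{12}$$

The definition of $C_1$ and the inequality $q\ge p$ give

$$\Lambda^{N_k}/\tau_k\le\exp(C_1N_k+\lambda m_k).\tag{13}$$

For $k=1$, Lemma 6 gives $\Gamma^1_t\le\Lambda^{N_1}\omega_0\le\tau_1$.

Assume (12) for $k$. For $N_{k-1}<t<N_k$, apply part 2 of Lemma 6 at times $t-1$ and $t$. Then (11) gives $\theta^k_t\le e^{-(1-3\delta)\lambda m_k}$. Since $N_{k-1}\le\delta N_k+1$ and $N_k\ge2/\delta$, there are at least $(1-2\delta)N_k$ such times. Hence

$$\prod_{t=1}^{N_k-1}\theta^k_t\le e^{-(1-5\delta)\lambda m_kN_k}.\tag{14}$$

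If $k<K$, part 1 of Lemma 6 and $\delta\le1/10$ now give

$$\Gamma^{k+1}_t\le\Lambda^{N_{k+1}}e^{-\lambda\bar mN_k/2}\qquad(N_k\le t\le N_{k+1}).$$

By (13), it remains to check that

$$\tfrac14\lambda\bar mN_k\ge C_1N_{k+1}\qquad\text{and}\qquad\tfrac14\bar mN_k\ge m_{k+1}.$$

The first inequality follows from the choice of $\bar m$ and from $N_{k+1}\le N_k/\delta$, which holds because $1/\delta$ is an integer. The second is immediate when $m_{k+1}=\bar m$. For the last block,

$$\tfrac14\bar mN_{K-1}\ge C_1n/\lambda\ge n/\kappa\ge M.$$

This proves (12) for all $k$. Equation (14) with $k=K$ bounds $\omega_t$ for every $t\ge n$. ∎

### A.4 Proofs of Theorems 2 and 3

Take $\delta\le\gamma/10$ with $1/\delta$ an integer. The constants $C_2,C_3\ge1$ below depend only on $\delta$.

**The key.** The first edit turns the key into independent Bernoulli$(1-q^2)$ bits. Since $1-q^2>\kappa$, the key never changes again. Given the edited key $y$, each of its ones was present originally with probability $1/(1+q)\le4/7$, independently of the others.

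Call $y$ *typical* if its number of ones lies in $[\frac34\beta J,\frac98\beta J]$. We use the Chernoff bounds for a binomial variable $Y$ and $0<a\le1$:

$$\Pr(Y\ge(1+a)\mu)\le e^{-a^2\mu/3}\ \text{ if }\mathbb EY\le\mu,\qquad\Pr(Y\le(1-a)\mu)\le e^{-a^2\mu/2}\ \text{ if }\mathbb EY=\mu.$$

An original key is typical with probability at least $1-2e^{-\beta J/200}$.

Given a typical *edited* key $y$, the original number of ones is binomial with mean at most $\frac9{14}\beta J$. Let $\omega(y)$ be the probability that this number was at least $\frac34\beta J$. Taking $a=1/6$ gives $0<\omega(y)\le e^{-\beta J/200}$. By (1), the remainder after $y$ at time $1$ has law

$$(1-\omega(y))D_1+\omega(y)[z],$$

and from then on it evolves by $\mathcal T$.

We have $N_1\le\nu/\delta^2+1$ and $\lambda\bar m=O_\delta(1)$, so $\log(1/\omega_0)=O_\delta(\log(1/\kappa))$. Since $\beta\ge\kappa/2$, we can choose $J=\lceil C_2\kappa^{-1}\log(1/\kappa)\rceil$ so that $e^{-\beta J/200}\le\min\{\omega_0,\delta/2\}$.

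Let $\mathcal H$ be the set of documents consisting of a typical key followed by $z$. Then $P_0(\mathcal H)\ge1-\delta$, and $\omega(y)\le\omega_0$ for every typical key.

**The lengths.** Since $K\le\log n$ and $\bar m=O_\delta(1/\kappa)$,

$$J+K(2g+1)+(K-1)\bar m+1\le L_0:=\lceil C_3\kappa^{-1}\log(n/\kappa)\rceil.$$

Set $M=L_0/\delta$. For sufficiently large $C$, the first condition in (2) ensures $n\ge\nu/\delta^2$ and $M\le n/\kappa$. Lemma 7 then applies after every typical key.

Let $L_1$ be the total length of this source. With either choice of tail below, $L_1\le C\delta\kappa^{-1}\log(n/\kappa)$ for sufficiently large $C$. So (2) gives $L\ge L_1/\delta$. To reach length $L$, concatenate $\lfloor L/L_1\rfloor\ge(1-\delta)L/L_1$ independent copies and pad with frozen ones. The copies evolve independently, and their KL divergences add.

**Theorem 2.** Take $m'=1$ and $\rho=0$, so that $L_1\le(1+\delta)M$. For one copy and $t\ge n$, Lemma 7 gives

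$$P_t(\mathcal H)\le e^{-(1-5\delta)\lambda Mn}.$$

Apply the data processing inequality to the indicator of $\mathcal H$. Since $\lambda Mn\ge1/\delta$,

$$\mathrm{KL}(P_0\|P_t)\ge P_0(\mathcal H)\log\frac1{P_t(\mathcal H)}-\log2\ge(1-7\delta)\lambda Mn.$$

The concatenated source therefore has

$$E_t\ge\frac{1-\delta}{1+\delta}(1-7\delta)\lambda n\ge(1-\gamma)\lambda n.\qquad∎$$

**Theorem 3.** Take $m'=M/\delta$ and $\rho=e^{-(1-5\delta)\delta\lambda n}$. Then $L_1\le(1+2\delta)m'$, and Lemma 7 gives $\omega_t\le\rho^{m'}$ for $t\ge n$. For a document in $\mathcal H$, the $i$-th tail bit has conditional probability

$$\frac{\omega_t+(1-\omega_t)\rho^i}{\omega_t+(1-\omega_t)\rho^{i-1}}\le\frac{2\rho^i}{\rho^{i-1}}=2\rho$$

under $P_t$, and conditional probability $1$ under $P_0$. The corresponding token probabilities are half as large. They are at most $\rho\le e^{-\delta\kappa n/2}$ under $P_t$, and exactly $1/2$ under $P_0$.

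In the concatenated source, these tokens form an expected fraction at least $(1-\delta)^2/(1+2\delta)\ge1-\gamma$. ∎

### A.5 Proofs of Corollaries 4 and 5

**Corollary 4.** Theorem 1 gives $E^*\le e^{8\kappa L/3}/L$, which implies both upper bounds.

Let $C_0\ge1$ be the constant of Theorem 2 for $\gamma=1/2$. Put $y=\kappa L/C_0$ and $n=\lfloor\kappa e^y\rfloor$. If $\kappa L\ge C\log(1/\kappa)$ with $C$ sufficiently large, then $e^{y/2}\ge4C_0\kappa^{-2}$. Hence $n\ge\kappa e^y/2\ge C_0/\kappa$, and both conditions in (2) hold. Theorem 2 gives

$$E^*\ge\kappa n/2\ge\kappa^2e^y/4\ge e^{y/2}.$$

So we may take $c=1/(2C_0)$, and enlarge $C$ so that $C\ge1/c$. If $\kappa\ge C\log L/L$ and $L\ge3$, then $\log(1/\kappa)\le\log L$. The lower bound applies and gives $E^*\ge L$. ∎

**Corollary 5.** Choose $k_0$ with $2^{k_0}\ge C_0\log(1/\kappa)$. Draw $k\ge1$ with probability $\pi_k\propto2^{-\gamma k}$. Write a header of $k-1$ uniform tokens from $\{\mathtt a,\mathtt b\}$ and one uniform token from $\{\mathtt c,\mathtt d\}$. Follow it with a document from the source of Theorem 2, with accuracy parameter $1/2$, $n=2^{k_0+k}$, and the least length allowed by (2). That length is $O_p(k)$, so the total length has an exponential tail.

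No header token has conditional probability above $1/2$. Headers are therefore never edited, and the components evolve separately. For $2^{k_0+k}\le t<2^{k_0+k+1}$, the chain rule gives

$$\mathrm{KL}(P_0\|P_t)\ge\tfrac12\pi_k\lambda\,2^{k_0+k}=\Omega(t^{1-\gamma}).\qquad∎$$

## B. More Related Work

Seddik et al. (2024) and Suresh et al. (2024) analyze collapse in discrete distributions and next-token models. There the loss of information comes from finite sampling. Turgeman and Tirer (2026) characterize consistency for Gaussian estimation when real and generated samples accumulate together.

Closer to our setting are analyses of the population dynamics. Bertrand et al. (2023) prove local stability when enough real data are retained. Hardt (2026) studies population cross-entropy minimization under mixture feedback, and notes that pure self-consumption leaves the model fixed. Ferbach et al. (2024) show that curation moves the population towards high-reward samples. In ToEdit, the selection rule is supplied by the current model, and the interaction between positions causes the exponential dependence on length.

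Chaining gadgets so that each multiplies a running time is a familiar way to prove exponential lower bounds for iterative algorithms; see Vattani (2011). We borrow that general strategy. The coupling and potential arguments are standard techniques.

## C. Discussion

### C.1 Does Limiting Repeated Edits Prevent Collapse?

Yes. Suppose that each token carries a counter and may be resampled at most $k$ times. Each resampling keeps the token with probability at least $p$. A document therefore remains unchanged through all generations with probability at least $p^{kL}$, which gives $E_n\le k\log(1/p)$.

The case $k=1$ corresponds to the disjoint masks in the analysis of Zhu et al. The cap has no effect during the first $k$ generations. So Theorem 2 shows that this bound is optimal up to the factor $1-\gamma$ whenever (2) holds with $n=k$.

### C.2 Are Nearly Deterministic Tokens Necessary?

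Yes. Our sources use zero probabilities and probabilities exponentially small in $n$. The following bound shows that a loss of order $\lambda n$ requires a next-token probability within $2^{-\Omega(n)}$ of one.

**Proposition 8.** *If every next-token probability of $P_0$ is at most $e^{-\zeta}$, where $0<\zeta\le\lambda$, then $E_n\le\lambda(1+\log_2(\lambda/\zeta))$ for all $n$.*

*Proof.* Let $\mu_t$ be the largest next-token probability of $P_t$. At a context whose largest probability is $r\ge p$, the edited token has largest probability $r^2$, since $r^2\ge1/2$. At other contexts the token law is unchanged. By (1), either $\mu_{t+1}\le\mu_t^2$ or $\mu_{t+1}<p$. Once $\mu_t<p$, editing stops permanently. Hence round $t$ can make an edit only if $p\le\mu_0^{2^t}$, which requires $2^t\le\lambda/\zeta$. By (3), each such round contributes at most $\lambda$ to the bound on $E_n$. ∎

### C.3 Do the Lower Bounds Predict Collapse on Natural Text?

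No. They rule out a general guarantee for the iterated rule. Our constants are large, and the lower bounds are not informative for $p=0.99$ and documents of a few thousand tokens. We also do not analyze finite samples, smoothed learners, or editing by a fixed external model, which is the setting of the main experiments of Zhu et al.
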